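\documentclass[9pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{proc}{Procedure}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Robustness of Policy Iteration for Continuous-time Linear Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Pang, Bian and Jiang that Kleinman's policy iteration for continuous-time linear quadratic regulation (LQR) is locally input-to-state stable. A disturbed step of the iteration still returns the cost of a stabilizing gain, and no such cost lies below the optimal one. By Fermat's rule, the step has zero derivative at the optimum, jointly in the iterate and the disturbance. The theorem follows from the definition of the derivative, without matrix identities or perturbation bounds. The extensions to an arbitrary stabilizing initial gain and to data-driven policy iteration follow by continuity, and they no longer require a positive definite state weight.
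\end{abstract}

\section{INTRODUCTION}
Policy iteration alternates between computing the cost of a feedback law and replacing that law by the greedy one. For the continuous-time LQR problem, Kleinman \cite{kleinman} proved that it converges from every stabilizing gain. In reinforcement learning the cost is only estimated, so each step is disturbed. Pang, Bian and Jiang \cite{pbj} showed that the disturbed iteration is locally input-to-state stable (ISS) in the sense of \cite{sontag}. They deduced that it approaches the optimum from any stabilizing gain when the disturbance is small, and that the data-driven algorithm of \cite{jiang} tolerates small process noise.

The proof in \cite{pbj} writes a disturbed step as an exact step plus an error. The exact step contracts by an identity derived from the Riccati equation, stability is preserved by a covering argument, and the error is bounded by the perturbation theory of Lyapunov equations. Arbitrary initial gains require three more lemmas, which use trace inequalities, an infinite product and the Gronwall inequality. The same splitting is used for discrete-time systems in \cite{pj21,song} and for stochastic systems in \cite{pj23}. Contraction in a suitable metric is used in \cite{krauth}, and Lyapunov functions are used for gradient-type methods in \cite{cui}. The most direct earlier argument we know is that of Rodr\'iguez, Sosa and Becerril \cite{rsb}, which is local and concerns discrete time with a positive definite state weight. It combines four lemmas: a gain perturbation identity, a completion of squares, a uniform stability margin and a quadratic bound on the cost gap. It yields explicit constants, which we do not seek.

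In this paper, we replace these estimates by one observation: \emph{the disturbed step, as a function of the iterate and the disturbance together, attains its minimum at the equilibrium}. Its derivative therefore vanishes there. This gives contraction, invariance and the disturbance bound in a single inequality. We obtain the main theorem of \cite{pbj} in full, and then its two consequences.

The ingredients have a history. Quadratic convergence of the exact iteration was noted in \cite{kleinman}. The vanishing Jacobian of exact policy iteration was exploited by Aguirregabiria and Mira \cite{am} for discrete choice models, and deducing local convergence from the Jacobian is classical \cite[Section 10.1]{or}. That errors affect the LQR cost only to second order is known from \cite{mania,rsb}. Following an exact trajectory for finitely many steps is a standard device in stability theory. A perturbation argument based on Kleinman's theorem is also mentioned, without details, in \cite[Remark 4]{yao}. Our contribution is the proof obtained by applying Fermat's rule to the disturbed step itself.

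Section \ref{sec_prelim} recalls the setting. Section \ref{sec_robust} states the robustness results, and Section \ref{sec_data} applies them to noisy data. Section \ref{sec_example} works out an example, and Section \ref{sec_concl} concludes. The proofs are collected in the Appendix.

\textbf{Notations.} $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order $\geq$ and the Frobenius norm $\Vert\cdot\Vert_F$. The open and closed balls of radius $r$ about $Z$ in such a space are $\mathcal{B}_r(Z)$ and $\bar{\mathcal{B}}_r(Z)$. For $D\in\mathbb{S}^{n+m}$, the lower left $m\times n$ block is $D_{21}$ and the lower right $m\times m$ block is $D_{22}$. For a matrix sequence, $\Vert\Delta G\Vert_\infty=\sup_i\Vert\Delta G_i\Vert_F$. For a signal, $\Vert w\Vert_\infty$ is the $L^\infty$-norm. The Kronecker product is $\otimes$, and $v^H$ is the conjugate transpose of $v$.

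\section{Problem Formulation and Preliminaries}\label{sec_prelim}
The system and the cost are
\begin{gather}
\dot x=Ax+Bu,\quad x(0)=x_0,\label{sys}\\
J(x_0,u)=\int_0^\infty (x^TQx+u^TRu)\,dt,\nonumber
\end{gather}
with $x\in\mathbb{R}^n$ and $u\in\mathbb{R}^m$. As in \cite{pbj}, we assume that $Q\geq0$, $R>0$, $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.

Let $\mathcal{S}$ be the open set of stabilizing gains, that is, of $K\in\mathbb{R}^{m\times n}$ with $A-BK$ Hurwitz. We use two textbook facts; see, e.g., \cite[Section 6.2]{liberzon} and \cite{kleinman}. First, for $K\in\mathcal{S}$ the linear equation
\begin{equation}\label{lyap}
(A-BK)^TX+X(A-BK)+Q+K^TRK=0
\end{equation}
has a unique solution $X=\mathcal{V}(K)\in\mathbb{S}^n$, and the feedback $u=-Kx$ has cost $x_0^T\mathcal{V}(K)x_0$. Second, the minimal cost is $x_0^TP^*x_0$, where $P^*>0$ solves the algebraic Riccati equation, and it is attained by the stabilizing gain $K^*=R^{-1}B^TP^*$. Thus
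\begin{equation}\label{opt}
\mathcal{V}(K)\geq\mathcal{V}(K^*)=P^*,\qquad\forall K\in\mathcal{S}.
\end{equation}

\begin{proc}[Exact Policy Iteration]\label{proc_exact}
Given $K_1\in\mathcal{S}$, repeat for $i=1,2,\dots$:
\begin{enumerate}[label=\arabic*)]
\item (Evaluation) Set $P_i=\mathcal{V}(K_i)$ and $G_i=G(P_i)$, where
$$G(P)=\begin{bmatrix}Q+A^TP+PA&PB\\ B^TP&R\end{bmatrix}.$$
\item (Improvement) Set $K_{i+1}=G_{i,22}^{-1}G_{i,21}=R^{-1}B^TP_i$.
\end{enumerate}
\end{proc}

\begin{theorem}[\cite{kleinman}]\label{thm_kleinman}
In Procedure \ref{proc_exact}, every $K_i$ is stabilizing and $P_i\to P^*$.
\end{theorem}

Theorem \ref{thm_kleinman} is not needed for the main theorem. It enters only in Corollary \ref{cor_global}. The question answered in \cite{pbj} is the following.

\begin{problem}
How much of Theorem \ref{thm_kleinman} survives when each $G_i$ is known only up to a small error?
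\end{problem}

\section{Robustness Analysis of Policy Iteration}\label{sec_robust}
\begin{proc}[Inexact Policy Iteration \cite{pbj}]\label{proc_inexact}
Given $\hat K_1\in\mathcal{S}$ and disturbances $\Delta G_i\in\mathbb{S}^{n+m}$, repeat for $i=1,2,\dots$:
\begin{enumerate}[label=\arabic*)]
\item (Evaluation) Set $\tilde P_i=\mathcal{V}(\hat K_i)$ and $\hat G_i=G(\tilde P_i)+\Delta G_i$.
\item (Update) Set $\hat K_{i+1}=\hat G_{i,22}^{-1}\hat G_{i,21}$.
\end{enumerate}
\end{proc}

For $(P,D)\in\mathbb{S}^n\times\mathbb{S}^{n+m}$, put
\begin{align*}
\mathcal{K}(P,D)&=(R+D_{22})^{-1}(B^TP+D_{21}),\\
F(P,D)&=\mathcal{V}(\mathcal{K}(P,D)).
\end{align*}
The domain $\Omega$ of $F$ consists of the pairs for which $R+D_{22}$ is invertible and $\mathcal{K}(P,D)\in\mathcal{S}$. Procedure \ref{proc_inexact} then reads
\begin{equation}\label{rec}
\hat K_{i+1}=\mathcal{K}(\tilde P_i,\Delta G_i),\qquad \tilde P_{i+1}=F(\tilde P_i,\Delta G_i).
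\end{equation}
The condition $(\tilde P_i,\Delta G_i)\in\Omega$ says exactly that $\hat G_{i,22}$ is invertible and $\hat K_{i+1}$ is stabilizing. We need only one lemma.

\begin{lemma}\label{lem}
The set $\Omega$ is an open neighborhood of $(P^*,0)$, the map $F$ is smooth, $F(P^*,0)=P^*$, and the derivative of $F$ at $(P^*,0)$ is zero. Hence for every $\sigma\in(0,1)$ there is a $\delta_0>0$ such that $\bar{\mathcal{B}}_{\delta_0}(P^*)\times\bar{\mathcal{B}}_{\delta_0}(0)\subset\Omega$ and, on this set,
\begin{equation}\label{key}
\Vert F(P,D)-P^*\Vert_F\leq\sigma\max\{\Vert P-P^*\Vert_F,\Vert D\Vert_F\}.
\end{equation}
\end{lemma}

Setting $D=0$ recovers \cite[Lemma 1]{pbj}: for all $P\in\mathcal{B}_{\delta_0}(P^*)$,
\begin{equation}\label{exact}
(P,0)\in\Omega,\qquad\Vert F(P,0)-P^*\Vert_F\leq\sigma\Vert P-P^*\Vert_F.
\end{equation}

Now start \eqref{rec} at $i=0$ from a matrix $\tilde P_0\in\mathbb{S}^n$. In \cite{pbj} it is assumed that $\Delta G_0=0$, so that $\hat K_1=R^{-1}B^T\tilde P_0$. We allow $\Delta G_0\neq0$ as well. The next statement is the main result, \cite[Theorem 2]{pbj}.

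\begin{theorem}\label{thm_iss}
Let $\sigma\in(0,1)$, and let $\delta_0>0$ be any radius for which \eqref{exact} holds. There are $\delta_1>0$ and $c_3>0$ such that, whenever $\tilde P_0\in\mathcal{B}_{\delta_0}(P^*)$ and $\Vert\Delta G\Vert_\infty<\delta_1$:
\begin{enumerate}[label=(\roman*)]
\item\label{it1} for every $i\geq1$, $\hat G_{i,22}$ is invertible and $\hat K_i\in\mathcal{S}$;
\item\label{it2} for every $i\geq0$,
$$\Vert\tilde P_i-P^*\Vert_F\leq\sigma^i\Vert\tilde P_0-P^*\Vert_F+\frac{c_3}{1-\sigma}\Vert\Delta G\Vert_\infty;$$
\item\label{it3} if $\Delta G_i\to0$, then $\tilde P_i\to P^*$.
\end{enumerate}
For the radius $\delta_0$ of Lemma \ref{lem}, one can take $\delta_1=\delta_0$ and $c_3=\sigma$.
\end{theorem}

The exact iteration reaches $\mathcal{B}_{\delta_0}(P^*)$ in finitely many steps, and sufficiently small disturbances cannot prevent this. We thus obtain \cite[Corollary 1]{pbj} without its hypothesis $Q>0$.

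\begin{corollary}\label{cor_global}
Let $\hat K_1\in\mathcal{S}$ and $\epsilon>0$. There are $\delta_2>0$, $M_0>0$ and a compact set $\mathcal{C}\subset\mathcal{S}$ with the following property. Whenever $\Vert\Delta G\Vert_\infty<\delta_2$ in Procedure \ref{proc_inexact}, $\hat G_{i,22}$ is invertible, $\hat K_i\in\mathcal{C}$ and $\Vert\tilde P_i\Vert_F<M_0$ for all $i\geq1$, and
$$\limsup_{i\to\infty}\Vert\tilde P_i-P^*\Vert_F<\epsilon.$$
If moreover $\Delta G_i\to0$, then $\tilde P_i\to P^*$.
\end{corollary}

\begin{remark}\label{rem_quad}
The limiting error is in fact quadratic in the disturbance. In the proof of Corollary \ref{cor_global}, \eqref{key} applies with $\sigma=1/2$ to all late steps. Let $\bar e$ and $\bar d$ be the upper limits of $\Vert\tilde P_i-P^*\Vert_F$ and $\Vert\Delta G_i\Vert_F$. Then $\bar e\leq\frac12\max\{\bar e,\bar d\}$, so $\bar e\leq\bar d$. By Lemma \ref{lem} and Taylor's theorem, the right side of \eqref{key} can be replaced by $C\max\{\Vert P-P^*\Vert_F,\Vert D\Vert_F\}^2$, where $C$ depends only on $(A,B,Q,R)$. Hence $\bar e\leq C\bar d^{\,2}$. This is a continuous-time counterpart of \cite[Theorem 1(iv)]{rsb}.
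\end{remark}

\section{Data-driven Policy Iteration under Bounded Disturbances}\label{sec_data}
Fix $x_0$, a bounded measurable input $u$, and times $t_j=j\Delta t$ for $j=0,\dots,M$. Suppose that $x$ is recorded on $[0,t_M]$ from
$$\dot x=Ax+Bu+w,\quad x(0)=x_0,$$
where $w$ is unknown and bounded. Given a gain $K$, the algorithm of \cite{jiang} forms the $M$ equations
\begin{multline*}
\big[x^TXx\big]_{t_j}^{t_{j+1}}-2\int_{t_j}^{t_{j+1}}(u+Kx)^TRLx\,dt\\
=-\int_{t_j}^{t_{j+1}}x^T(Q+K^TRK)x\,dt,\quad 0\leq j<M,
\end{multline*}
in the unknown $(X,L)\in\mathbb{S}^n\times\mathbb{R}^{m\times n}$. In orthonormal coordinates $y$ for $(X,L)$, write them as $\Theta_w(K)y=\Xi_w(K)$. Let $\Phi_w(K)$ be the $L$-component of $\Theta_w(K)^\dagger\Xi_w(K)$, where $\dagger$ denotes the Moore--Penrose inverse. The algorithm is
\begin{equation}\label{adp}
\hat K_{i+1}=\Phi_w(\hat K_i).
\end{equation}
Let $I_{xx}$ and $I_{xu}$ be the matrices with rows $\int_{t_j}^{t_{j+1}}(x\otimes x)^Tdt$ and $\int_{t_j}^{t_{j+1}}(x\otimes u)^Tdt$. Assume that
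\begin{equation}\label{rank}
\rank[I_{xx},I_{xu}]=\tfrac12n(n+1)+mn\quad\text{when }w=0.
\end{equation}
The noise-free result \cite[Lemma 6, Theorem 7]{jiang} then says that, for every $K\in\mathcal{S}$, the matrix $\Theta_0(K)$ has full column rank and
\begin{equation}\label{clean}
\Phi_0(K)=R^{-1}B^T\mathcal{V}(K).
\end{equation}
The following is \cite[Theorem 3]{pbj}, where the rank condition is imposed for all small $w$, and so in particular for $w=0$.

\begin{theorem}\label{thm_data}
Assume \eqref{rank}, and let $\hat K_1\in\mathcal{S}$ and $\epsilon>0$. There is a $c>0$ such that, whenever $\Vert w\Vert_\infty<c$, all gains produced by \eqref{adp} are stabilizing and $\limsup_{i\to\infty}\Vert\mathcal{V}(\hat K_i)-P^*\Vert_F<\epsilon$.
\end{theorem}

\section{Scalar Example}\label{sec_example}
Take $A=0$ and $B=Q=R=1$. Then $\mathcal{S}=(0,\infty)$, $P^*=K^*=1$ and
$$\mathcal{V}(K)=1+\frac{(K-1)^2}{2K}.$$
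Let every $\Delta G_i$ have diagonal entries $0$ and off-diagonal entries $d$, so that $\hat K_{i+1}=\mathcal{V}(\hat K_i)+d$. If $d=-1$ and $\hat K_1=1$, then $\hat K_2=0$ is not stabilizing. Some bound on the disturbance is therefore necessary. If $d>0$, then $\hat K_i\geq1+d$ for $i\geq2$, whatever $\hat K_1\in\mathcal{S}$ is. Since $\mathcal{V}$ increases on $[1,\infty)$, we get $\tilde P_i-P^*\geq d^2/(2+2d)$ for $i\geq2$. So the exponent in Remark \ref{rem_quad} cannot be improved.

\section{Conclusion}\label{sec_concl}
Local input-to-state stability of Kleinman's iteration follows from two properties of the disturbed step: it is smooth, and it never beats the optimal cost. Continuity then extends the result to every stabilizing initial gain and to noisy data. As in \cite{pbj}, the thresholds are not given in closed form, and $\delta_2$ depends on the initial gain.

\appendix

\subsection{Proof of Lemma \ref{lem}}
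Both $\mathcal{V}$ and $\mathcal{K}$ are obtained by solving nonsingular linear systems whose coefficients are polynomial in the arguments. By Cramer's rule they are smooth on their domains, which are open. Hence $\Omega$ is open and $F$ is smooth. Since $\mathcal{K}(P^*,0)=K^*$, we have $(P^*,0)\in\Omega$ and $F(P^*,0)=P^*$.

By \eqref{opt}, $F\geq P^*$ everywhere on $\Omega$. So for each $x\in\mathbb{R}^n$ the function $(P,D)\mapsto x^TF(P,D)x$ has an interior minimum at $(P^*,0)$, and its derivative vanishes there. A symmetric matrix whose quadratic form vanishes is zero, so the derivative of $F$ at $(P^*,0)$ is zero. Inequality \eqref{key} is the definition of a zero derivative, written for the norm $\max\{\Vert P\Vert_F,\Vert D\Vert_F\}$ on $\mathbb{S}^n\times\mathbb{S}^{n+m}$.\qed

\subsection{Proof of Theorem \ref{thm_iss}}
Write $e_i=\Vert\tilde P_i-P^*\Vert_F$ and $d_i=\Vert\Delta G_i\Vert_F$. First take $\delta_0$ from Lemma \ref{lem}, with $\delta_1=\delta_0$ and $c_3=\sigma$. If $e_i<\delta_0$ and $d_i<\delta_1$, the lemma gives
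\begin{equation}\label{step}
(\tilde P_i,\Delta G_i)\in\Omega,\quad e_{i+1}<\delta_0,\quad e_{i+1}\leq\sigma e_i+c_3d_i.
\end{equation}
By induction \eqref{step} holds for all $i\geq0$, which proves \ref{it1}. Iterating the last inequality and summing the geometric series gives \ref{it2}. Taking upper limits in that inequality gives $(1-\sigma)\limsup e_i\leq c_3\limsup d_i$, which proves \ref{it3}.

This establishes local ISS. It remains only to obtain \eqref{step} when $\delta_0$ is prescribed in advance, subject to \eqref{exact}.

We check that $(P,0)\in\Omega$ for $P$ in the closed ball $\bar{\mathcal{B}}_{\delta_0}(P^*)$. Let $P^j\to P$ with $P^j$ in the open ball. By \eqref{exact} the matrices $F(P^j,0)\geq0$ are bounded, and any limit point $X\geq0$ solves \eqref{lyap} with $K=R^{-1}B^TP$. If $(A-BK)v=\lambda v$ and $\operatorname{Re}\lambda\geq0$, then
$$2(\operatorname{Re}\lambda)\,v^HXv+v^HQv+(Kv)^HR(Kv)=0.$$
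All three terms are nonnegative, so $Q^{1/2}v=0$, $Kv=0$ and $Av=\lambda v$. Observability forces $v=0$. Thus $K\in\mathcal{S}$.

Since $\Omega$ is open, it therefore contains the compact convex set $\bar{\mathcal{B}}_{\delta_0}(P^*)\times\bar{\mathcal{B}}_{\rho}(0)$ for some $\rho>0$. On this set the mean value inequality gives $\Vert F(P,D)-F(P,0)\Vert_F\leq c_3\Vert D\Vert_F$ for some $c_3>0$. Together with \eqref{exact}, this yields \eqref{step} for $\delta_1=\min\{\rho,(1-\sigma)\delta_0/c_3\}$.\qed

\subsection{Proof of Corollary \ref{cor_global}}
Take $\delta_0$ from Lemma \ref{lem} with $\sigma=1/2$. By Theorem \ref{thm_kleinman}, the exact iteration from $K_1=\hat K_1$ is well defined and has $P_N\in\mathcal{B}_{\delta_0}(P^*)$ for some $N\geq2$.

Steps $1,\dots,N-1$ of \eqref{rec} form a finite composition of continuous maps with open domains. They are therefore defined, and continuous in $(\Delta G_1,\dots,\Delta G_{N-1})$, on a neighborhood of zero. Choose $0<\delta_2\leq\min\{\delta_0,\epsilon\}$ so small that $\mathcal{D}=\bar{\mathcal{B}}_{\delta_2}(0)^{N-1}$ lies in this neighborhood and $\tilde P_N\in\mathcal{B}_{\delta_0}(P^*)$ throughout $\mathcal{D}$.

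If $\Vert\Delta G\Vert_\infty<\delta_2$, Theorem \ref{thm_iss} applies from index $N$ on, with $c_3=\sigma=1/2$. So all steps are defined,
$$\limsup_{i\to\infty}\Vert\tilde P_i-P^*\Vert_F\leq\Vert\Delta G\Vert_\infty<\epsilon,$$
and $\tilde P_i\to P^*$ if $\Delta G_i\to0$.

Finally, each of $\hat K_1,\dots,\hat K_N$ lies in a continuous image of $\mathcal{D}$, and all later gains lie in $\mathcal{K}(\bar{\mathcal{B}}_{\delta_0}(P^*)\times\bar{\mathcal{B}}_{\delta_0}(0))$. Let $\mathcal{C}$ be the union of these $N+1$ compact subsets of $\mathcal{S}$, and put $M_0=1+\max_{K\in\mathcal{C}}\Vert\mathcal{V}(K)\Vert_F$.\qed

\subsection{Proof of Theorem \ref{thm_data}}
Take $\delta_2$ and $\mathcal{C}$ from Corollary \ref{cor_global}. As $\Vert w\Vert_\infty\to0$, the recorded state converges uniformly on $[0,t_M]$ to the solution of \eqref{sys}, by variation of constants. Hence $\Theta_w\to\Theta_0$ and $\Xi_w\to\Xi_0$ uniformly on $\mathcal{C}$. The compact set $\Theta_0(\mathcal{C})$ lies in the open set of matrices of full column rank, on which $\Theta^\dagger=(\Theta^T\Theta)^{-1}\Theta^T$ is continuous. So $\Phi_w\to\Phi_0$ uniformly on $\mathcal{C}$.

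For $K\in\mathcal{C}$, let $D_w(K)\in\mathbb{S}^{n+m}$ have zero diagonal blocks and lower left block $R(\Phi_w(K)-\Phi_0(K))$. By \eqref{clean},
$$\Phi_w(K)=\mathcal{K}(\mathcal{V}(K),D_w(K)).$$
Choose $c>0$ such that $\Vert D_w(K)\Vert_F\leq\delta_2/2$ whenever $K\in\mathcal{C}$ and $\Vert w\Vert_\infty<c$, and fix such a $w$.

We have $\hat K_1\in\mathcal{C}$. If $\hat K_1,\dots,\hat K_i\in\mathcal{C}$, then Corollary \ref{cor_global}, applied to the disturbances $D_w(\hat K_1),\dots,D_w(\hat K_i),0,0,\dots$, gives $\hat K_{i+1}\in\mathcal{C}$. By induction, \eqref{adp} is an instance of Procedure \ref{proc_inexact} with $\Vert\Delta G\Vert_\infty\leq\delta_2/2$, and Corollary \ref{cor_global} gives the conclusion.\qed

\end{document}
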